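\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}

\title{The Optimal Number of Trajectory Trees for PAC RL,\\ and the Limits of Certainty-Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The trajectory tree method (TTM) competes with a policy class $\Pi$ using a number of trees proportional to $\log|\Pi|$. Kalyanakrishnan, Shah and Guguloth showed that the certainty-equivalence method (CEM) can be analysed in the same way, and their bounds inherit this term. We ask how much data is really needed when one unknown distribution drives every time step. This is the situation in stationary tabular MDPs, factored MDPs, and MDPs with exogenous inputs.

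The answer depends on the \emph{width} $W$ of a single tree: the number of distinct state-action pairs at one depth. Assuming only that the total reward lies in $[0,1]$, we show that (1) the data of $O(\epsilon^{-2}\log(W/\delta))$ trees suffice for every $\epsilon$ and $\delta$. This number has no other dependence on the horizon $H$, the state space, the policy class, or the support of the unknown distribution. The result is information-theoretic, and the returned policy is history-dependent. We prove (2) a matching lower bound. In particular, we determine (3) the sample complexity of stationary finite-horizon tabular MDPs under uniform sampling, up to a universal constant. Finally, we show that (4) CEM attains the optimal rate for small $\epsilon$, but that outside the tabular case it can need a factor $\Omega(H/\log H)$ more data than necessary.
\end{abstract}

\section{Introduction}

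Reinforcement learning (RL) agents often face the same randomness at every time step. A sample of this randomness is then informative about the whole episode, and an agent should use it throughout its plan. The certainty-equivalence method (CEM) does so by estimating a single model and acting optimally for it. Such reuse is hard to analyse, because the values being averaged at one time step were computed from the very samples that average them.

Kalyanakrishnan et al.~\cite{KSG} approach this difficulty through the trajectory tree method (TTM) of Kearns et al.~\cite{KMN}. Their analysis needs only a bound on the \emph{total} reward. However, it takes a union bound over all policies, so it matches known lower bounds only when the mistake probability $\delta$ is very small. They ask whether the approach extends to richer representations and to on-line learning. Two basic questions lie behind their work. How many trajectory trees' worth of data does near-optimal behaviour require? Does CEM achieve this number?

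\subsection{Contribution}

We answer both questions for MDPs that are a known function of unknown i.i.d.\ \emph{inputs}, one per time step. A trajectory tree of depth $H$ costs $H$ inputs. In a stationary tabular MDP, an input is one sample for each state-action pair.

\subsubsection{New analytical framework}
We place a prior on the input distribution, and study the policy that keeps updating its posterior during the episode. Its forecasts of its own return are accurate on average. A posterior also ignores the \emph{order} of its data, and we use this symmetry to compare the forecasts with the value of any other policy. The comparison needs a union bound only over one level of one tree. The minimax theorem then removes the prior.

\subsubsection{Upper bound}
Let $W$ be the largest number of distinct state-action pairs at one depth of a tree. Theorem~\ref{thm:main} shows that
$$N=2H\left\lceil \frac{64}{\epsilon^{2}}\ln\frac{8W}{\delta}\right\rceil$$
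inputs suffice. Thus $\log|\Pi|$ in the TTM bound can be replaced by $\log W$. In a tabular MDP, this replaces $|S|H\log|A|$ by at most $\log(|S||A|)$. For optimal stopping with an arbitrary path-dependent payoff we have $W\le4$, so $O(\epsilon^{-2}\log(2/\delta))$ sample paths suffice at any horizon.

The theorem concerns data only. We do not give an efficient algorithm, and the returned policy is randomised and history-dependent.

\subsubsection{Bounds for CEM}
Theorem~\ref{thm:cemupper} shows that CEM also has a guarantee that depends on the state space only through $W$, with an additional term $\widetilde O(H^2\log(W/\delta)/\epsilon)$. Theorem~\ref{thm:cemlower} shows that a term of order $H^2/\epsilon$ is unavoidable: on an MDP with $W\le2H$, CEM fails with probability one whenever $N<H^2/(32\epsilon)$. So certainty-equivalence is polynomially suboptimal once different states share their randomness.

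\subsubsection{Lower bound}
Theorem~\ref{thm:lower} matches our upper bound, already on stationary tabular MDPs. For these, the minimax number of samples per state-action pair, from a given start state, is
\begin{equation}\label{eq:exact}
\Theta\left(\frac{H}{\epsilon^2}\left(\min\{\log(|S||A|),\,H\log|A|\}+\log\frac1\delta\right)\right).
\end{equation}
There are no hidden logarithms or lower-order terms.

Section~\ref{sec:ps} states the problem and Section~\ref{sec:rw} reviews earlier work. Sections \ref{sec:upper}--\ref{sec:lower} contain the results.

\section{PAC RL: Problem Statement}\label{sec:ps}

\subsection{Markov Decision Problems}

Write $[k]=\{0,\dots,k-1\}$. An MDP has finite sets of states $S$ and actions $A$, a horizon $H$, and a start state $s^0$. An \emph{input} is an element $x=(x_1,\dots,x_d)$ of a finite set $\cX=\cX_1\times\dots\times\cX_d$. Inputs have an unknown distribution $P=P_1\otimes\dots\otimes P_d$. Taking $d=1$ allows any distribution on any finite set.

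At step $t\in[H]$, the agent chooses action $a^t$ in state $s^t$, and then a fresh input $x^t\sim P$ is drawn. With $z^t=(s^t,a^t)$, the next state is $f(z^t,t,x^t)$ and the reward is $r(z^t,t,x^t)$. The functions $f$ and $r$ are known. At $(z,t)$ they read only the components of the input in a known set $J(z,t)$, and the agent observes those components.

\begin{example}\label{ex}
\textup{(a) In a \emph{stationary tabular} MDP, there is one component for each pair $(s,a)$, holding its next state. The distribution $P$ is the transition function. Unknown random rewards can be included in the components.}

\textup{(b) In a \emph{factored} MDP~\cite{KK}, there is one component for each state variable and each configuration of its parents. Many states read the same component.}

\textup{(c) In an MDP with \emph{exogenous inputs}~\cite{Sinclair}, $d=1$ and the input is always observed. It may be a demand, an arriving job, or a price change. The state may record all past inputs.}
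\end{example}

Following \cite{JA,KSG}, we constrain only the total reward. We assume that it lies in $[0,1]$ for every action sequence and every sequence of inputs from the support of $P$. Individual rewards may have either sign. Let $\cP$ be the set of product distributions that satisfy this assumption. For total rewards in $[0,V_{\max}]$, replace $\epsilon$ by $\epsilon/V_{\max}$ throughout.

The value $V^\pi$ of a policy $\pi$ is its expected total reward from $s^0$. An \emph{informed} policy chooses $a^t$ as a deterministic function of the complete past inputs $x^{<t}=(x^0,\dots,x^{t-1})$. Deterministic Markov policies are a special case. For a nonempty class $\Pi$ of informed policies, let $V^\Pi=\max_{\pi\in\Pi}V^\pi$. For the class $\Pi_{\rm all}$ of all informed policies, this is the optimal value $V^\star$. We write $Ph=\sum_xP(x)h(x)$.

\subsection{Learning Algorithms}

An algorithm receives $N$ independent inputs from $P$. In the tabular case, this amounts to $N$ calls to a generative model for every state-action pair, which is the sampling scheme of \cite{KSG}. The algorithm returns a policy $\widehat\pi$, which may randomise and may use what it has observed earlier in the episode. The algorithm is \emph{$(\epsilon,\delta)$-PAC for $\Pi$} if, for every $P\in\cP$, we have $V^{\widehat\pi}\ge V^\Pi-\epsilon$ with probability at least $1-\delta$. We do not require $\widehat\pi\in\Pi$. When $\Pi$ is not mentioned, it is $\Pi_{\rm all}$.

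\section{Related Work}\label{sec:rw}

\subsection{PAC RL with a Generative Model}

Discounted tabular MDPs are well understood. A sequence of papers \cite{Azar,Sidford,AKY,LWCC} obtained the minimax rate up to logarithmic factors, over widening ranges of $\epsilon$. Zurek and Chen~\cite{ZC} recently showed that CEM is optimal there up to a constant, under non-adaptive sampling. A recent model-free algorithm, which reuses estimates across iterations, covers the full range of $\epsilon$ up to logarithmic factors~\cite{MF}.

The stationary finite-horizon case is harder, since one set of samples must serve $H$ different value functions. The bound of Sidford et al.~\cite{Sidford} has a second term of higher order in $H$. The bound of Yin and Wang~\cite{YW} for CEM has a second term that also grows with $|S|$. Under bounded total reward, Zhang et al.~\cite{ZJD} use $\widetilde O(|S||A|/\epsilon^2+|S|^2|A|/\epsilon)$ episodes, with powers of $\log H$ hidden. Li et al.~\cite{LWY} remove these powers, using $O(|S|^6|A|^4\epsilon^{-3}\log(1/\delta))$ batches of $H$ queries. Zhou et al.~\cite{Zhou} obtain a near-optimal leading term with no dependence on $H$, after a polynomial burn-in. The results of \cite{ZJD,Zhou} hold even without a generative model. In the same units, our bound is $O(|S||A|\epsilon^{-2}\log(|S||A|/\delta))$ batches.

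For exogenous inputs, the regret bounds of Wan et al.~\cite{Wan} grow with the number of values that an input can take. Ours do not.

\subsection{Trajectory Tree Method}

A sequence $\tau\in\cX^H$ fixes the outcome of every action sequence, and so defines a trajectory tree. It plays the role of a ``scenario'' in \cite{NJ} and of a ``world'' in \cite{KSG}. The return $R(\pi,\tau)$ of an informed policy on a random tree is an unbiased estimate of $V^\pi$. TTM averages over $O(\epsilon^{-2}\log(|\Pi|/\delta))$ independent trees and selects the best policy in $\Pi$~\cite{KMN}.

Within one tree, many policies meet at the same state and action. Let $z^t(\pi,y)$ be the state-action pair of $\pi$ at step $t$ when the earlier inputs are $y\in\cX^t$.

\begin{definition}[Width]
Let $Z_t(y)=\{z^t(\pi,y):\pi\in\Pi\}$. The width of $\Pi$ is $W=\max_{t\in[H]}\max_{y\in\cX^t}|Z_t(y)|$.
\end{definition}

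This is the spanning capacity of Jia et al.~\cite{Jia}, restricted to the given function $f$. They use it to bound the \emph{size} of each tree, while their number of trees remains proportional to $\log|\Pi|$. Always $W\le\min\{|S||A|,|A|^H\}$. Parts of the state that the agent cannot influence do not contribute to $W$. In optimal stopping, for instance, the inputs leave only two possible states, running and stopped.

Our proof borrows several ideas. Policies that plan for their own posterior updates are called Bayes-adaptive~\cite{Duff}. Passing from Bayesian to worst-case guarantees by the minimax theorem is familiar in on-line learning~\cite{BDKP} and in the testing of forecasters~\cite{Sandroni}. Russo and Van Roy~\cite{RVR} pay for the identity of the optimal action rather than for the whole model, much as we do at each depth of a tree. Finally, like \cite{KSG}, we handle dependent averages with Hoeffding's convexity argument~\cite[Section~5]{Hoeffding}.

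\section{Learning from Logarithmically Many Trees}\label{sec:upper}

Fix a class $\Pi$ of width $W$, an integer $m\ge1$, and $\delta\in(0,1)$. Put $L=\ln(8W/\delta)$.

\subsection{Bayes-Adaptive Policies}

Until Section~\ref{sec:minimax}, fix a prior $\nu$ with finite support in $\cP$. Probabilities refer to the following experiment. First $P$ is drawn from $\nu$. Given $P$, the data $X_1,X_2,\dots$ and a \emph{ghost tree} $Y=(Y^0,\dots,Y^{H-1})$ are drawn independently from $P$. Values such as $V^\Pi$ depend on $P$, so they are random.

For a multiset $D$ of inputs, let $\nu[D]=\sum_P\nu(P)\prod_{x\in D}P(x)$. Call $D$ \emph{possible} if $\nu[D]>0$. We write $+$ for adding inputs to a multiset. After observing the inputs of a possible $D$, \emph{in any order}, the next input has distribution
$$q_D(x)=\nu[D+x]/\nu[D].$$
For possible $D$, and $x$ in the support of $q_D$, define $B_D(\cdot,H)=0$ and
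\begin{align*}
G_D(z,t,x)&=r(z,t,x)+B_{D+x}(f(z,t,x),t+1),\\
Q_D(z,t)&=\sum_x q_D(x)\,G_D(z,t,x),\\
B_D(s,t)&=\max_{a\in A}Q_D((s,a),t).
\end{align*}
These are Bellman equations in which each new input joins the data.

\begin{proposition}[Range of the forecasts]\label{prop:range}
Suppose that some actions, together with the inputs $y\in\cX^t$, lead from $s^0$ to $s$ and collect reward $\rho$. Let $D$ be possible and contain $y$. Then $\rho+B_D(s,t)\in[0,1]$. If $t<H$, the same holds for $\rho+Q_D((s,a),t)$ and $\rho+G_D((s,a),t,x)$, for all $a$ and all $x$ with $q_D(x)>0$.
\end{proposition}
\begin{proof}
Use backward induction on $t$. For $t=H$, the inputs $y$ lie in the support of one member of $\cP$, so $\rho\in[0,1]$. For $t<H$, the claim for $G$ is the claim for $B$ at step $t+1$. Averaging gives the claim for $Q$, and maximising gives it for $B$.
\end{proof}

Let $D_n$ be the multiset $\{X_1,\dots,X_n\}$. Let $\pi_n$ be the informed policy that, after inputs $x^{<t}$, takes an action maximising $Q_{D_n+x^{<t}}((s^t,\cdot),t)$. It uses a fixed rule for ties and for impossible multisets. Its \emph{forecast} is $b_n=B_{D_n}(s^0,0)$. We study the averages
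$$\bar b=\frac1{mH}\sum_{n\in[mH]}b_n,\qquad \bar V=\frac1{mH}\sum_{n\in[mH]}V^{\pi_n}.$$

\subsection{Evaluating the Policies on Overlapping Trees}

\begin{lemma}[The policies earn their forecasts]\label{lem:earn}
With probability at least $1-\delta/2$, we have $\bar b-\bar V\le\sqrt{2L/m}$.
\end{lemma}
\begin{proof}
Let $R_n\in[0,1]$ be the return of $\pi_n$ on the tree $(X_{n+1},\dots,X_{n+H})$. Backward induction in the Bellman equations gives the first identity below. The second is the definition of value:
$$\E[R_n\mid X_1,\dots,X_n]=b_n,\qquad \E[R_n\mid P,X_1,\dots,X_n]=V^{\pi_n}.$$
For $i\in[H]$, let $T_i$ be the sum of $b_n-R_n$ over $n=i,i+H,\dots,i+(m-1)H$. Since $R_n$ is a function of $X_1,\dots,X_{n+H}$, these $m$ terms are martingale differences. Conditionally on the past, each lies in an interval of length one. Hoeffding's lemma gives $\E\exp(\theta T_i)\le\exp(\theta^2m/8)$ for all $\theta$. By convexity, the same bound holds for $\frac1H\sum_iT_i$.

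Write $\bar R$ for the average of $R_n$ over $n\in[mH]$, so that $\frac1H\sum_iT_i=m(\bar b-\bar R)$. Markov's inequality with $\theta=4u$ yields $\Pr\{\bar b-\bar R>u\}\le\exp(-2mu^2)$ for $u>0$. The same argument, conditioning also on $P$, yields $\Pr\{\bar R-\bar V>u\}\le\exp(-2mu^2)$. Take $u=\sqrt{L/(2m)}$.
\end{proof}

\subsection{Comparing with the Best Policy on a Ghost Tree}

It remains to show that the forecasts are not much below $V^\Pi$. We need a one-step inequality.

\begin{lemma}\label{lem:step}
Let $q$ and $P$ be distributions on $\cX$, with the support of $P$ contained in that of $q$. Let $\eta$ be a function with $q\eta=0$ and $|\eta|\le1$ on the support of $q$. For $c\in[0,1]$ and $\lambda\in(0,\frac12]$, put
$$h=c\eta-\lambda\eta^2,\qquad g=c\eta-\tfrac\lambda2\eta^2,\qquad\theta=\tfrac\lambda4.$$
Then $q\exp(\theta g)\le1$ and $P\exp(\theta(Ph-g))\le1$.
\end{lemma}
\begin{proof}
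We have $|g|\le\frac54|\eta|$, so $|\theta g|\le1$ and $\theta^2g^2\le2\theta^2\eta^2=\theta\frac\lambda2\eta^2$. The inequality $e^u\le1+u+u^2$, valid for $|u|\le1$, now gives
$$\exp(\theta g)\le1+\theta c\eta,\qquad \exp(-\theta g)\le1-\theta h.$$
Average the first under $q$. Average the second under $P$, and use $1-\theta Ph\le\exp(-\theta Ph)$.
\end{proof}

The next lemma is the core of the paper. We follow the best policy down the ghost tree, adding the ghost inputs to the data as we go. At step $t$ the forecasts then use the multiset $D_n+Y^{<t}$. Because order is irrelevant, we may instead regard $Y^{<t}$ as having been observed \emph{first}. The entire data sequence then becomes available for testing the forecasts made at this one step.

\begin{lemma}[The forecasts are not too low]\label{lem:ghost}
With probability at least $1-\delta/4$, we have $V^\Pi-\bar b\le\sqrt{32L/m}$.
\end{lemma}
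\begin{proof}
Let $\lambda=\sqrt{8L/m}$. The claimed bound is $2\lambda$, so we may assume $\lambda\le\frac12$. The function $\phi(u)=u-\lambda u^2$ is increasing on $[0,1]$, and there $u-\lambda\le\phi(u)\le u$.

\emph{Step 1: the tests.} Fix $t\in[H]$. Suppose some policy in $\Pi$ reaches the pair $z\in Z_t(Y^{<t})$ on the ghost tree, having collected reward $\rho$. For $n\in[mH]$ and $D=D_n+Y^{<t}$, define
$$h_n^{t,z,\rho}(x)=\phi\big(\rho+G_D(z,t,x)\big)-\phi\big(\rho+Q_D(z,t)\big).$$
Expanding the square gives $h_n^{t,z,\rho}=c\eta-\lambda\eta^2$, where
$$\eta(x)=G_D(z,t,x)-Q_D(z,t),\qquad c=1-2\lambda\big(\rho+Q_D(z,t)\big).$$
By definition $q_D\eta=0$. Proposition~\ref{prop:range} gives $|\eta|\le1$ and $c\in[0,1]$. Almost surely $P$ has positive posterior mass, so its support lies in that of $q_D$. Hence Lemma~\ref{lem:step} applies with $q=q_D$.

Let $\Gamma_t$ be the maximum of $\sum_{n\in[mH]}Ph_n^{t,z,\rho}$ over all such $(z,\rho)$. This sum is affine in $\rho$, so for each $z$ only the smallest and the largest $\rho$ matter. Thus $\Gamma_t$ is a maximum over at most $2W$ pairs $(z,\rho)$. These pairs are determined by $Y^{<t}$ alone.

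\emph{Step 2: every test is passed.} Condition on $Y^{<t}$ and fix one of these pairs. Write $h_n=h_n^{t,z,\rho}$, and let $g_n$ and $\theta$ be as in Lemma~\ref{lem:step}. The functions $h_n$ and $g_n$ are determined by $X_1,\dots,X_n$.

Given $X_1,\dots,X_n$, the input $X_{n+1}$ has distribution $q_{D_n+Y^{<t}}$. Given also $P$, it has distribution $P$. Applying the two parts of Lemma~\ref{lem:step} successively in $n$, one in each filtration, we obtain
$$\E\Big[e^{\theta\sum_ng_n(X_{n+1})}\,\Big|\,Y^{<t}\Big]\le1,\qquad
\E\Big[e^{\theta\sum_n(Ph_n-g_n(X_{n+1}))}\,\Big|\,Y^{<t}\Big]\le1.$$
The Cauchy--Schwarz inequality gives $\E[\exp(\frac\theta2\sum_nPh_n)\mid Y^{<t}]\le1$. Summing over the pairs,
\begin{equation}\label{eq:mgf}
\E\exp(\lambda\Gamma_t/8)\le2W.
\end{equation}

\emph{Step 3: telescoping.} Choose a policy in $\Pi$ that attains $V^\Pi$, as a function of $P$. On the ghost tree, let $z^t=(s^t,a^t)$ be its pair at step $t$, and let $\rho^t$ be its reward before step $t$. Put
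$$U_n^t=\rho^t+B_{D_n+Y^{<t}}(s^t,t)\in[0,1].$$
Then $U_n^0=b_n$, and $U_n^H=\rho^H$ is the return on the ghost tree. With $D=D_n+Y^{<t}$, we have $U_n^{t+1}=\rho^t+G_D(z^t,t,Y^t)$ and $U_n^t\ge\rho^t+Q_D(z^t,t)$. Since $\phi$ is increasing,
$$\phi(U_n^{t+1})-\phi(U_n^t)\le h_n^{t,z^t,\rho^t}(Y^t).$$
Given $P$, the data $X$, and $Y^{<t}$, the input $Y^t$ has distribution $P$. Sum over $n$ and $t$, and take the expectation over the ghost tree:
$$mH\,(V^\Pi-\lambda-\bar b)\le\sum_{t\in[H]}\E[\Gamma_t\mid P,X].$$
Call the right side $H\bar\Gamma$. By \eqref{eq:mgf} and Jensen's inequality, $\E\exp(\lambda\bar\Gamma/8)\le2W$. Hence $\bar\Gamma\le8L/\lambda$ with probability at least $1-2We^{-L}=1-\delta/4$. On this event, $V^\Pi-\bar b\le\lambda+8L/(\lambda m)=2\lambda$.
\end{proof}

The concavity of $\phi$ does the work usually done by a bound on the total variance. The use of Jensen's inequality over $t$, in place of a union bound, is what avoids a factor $\log H$.

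\subsection{Removing the Prior}\label{sec:minimax}

\begin{theorem}[Sample complexity in terms of width]\label{thm:main}
For every class $\Pi$ of width $W$ and all $\epsilon,\delta\in(0,1)$, there is an algorithm that is $(\epsilon,\delta)$-PAC for $\Pi$ with
$$N=2H\left\lceil\frac{64}{\epsilon^2}\ln\frac{8W}\delta\right\rceil.$$
\end{theorem}
\begin{proof}
Let $m=\lceil64L/\epsilon^2\rceil$. A \emph{rule} maps $mH$ inputs to a list of $mH$ informed policies. There are finitely many rules. For a rule $\alpha$ and $P\in\cP$, draw the inputs from $P$, and let $\Delta$ be $V^\Pi$ minus the average value of the listed policies. Define
$$F(\alpha,P)=\Pr\big\{\Delta>\sqrt{50L/m}\big\}.$$
Since $\sqrt2+\sqrt{32}=\sqrt{50}$, Lemmas \ref{lem:earn} and \ref{lem:ghost} give, for every finitely supported prior $\nu$, a rule $\alpha$ with $\sum_P\nu(P)F(\alpha,P)\le3\delta/4$.

Let $\cP'\subseteq\cP$ be finite. By von Neumann's minimax theorem, some mixture of rules has $F\le3\delta/4$ on every $P\in\cP'$. Such mixtures form a closed subset of a compact simplex, and these subsets have the finite intersection property as $\cP'$ varies. Therefore one mixture has $F\le3\delta/4$ on all of $\cP$. It depends only on known quantities. The algorithm draws a rule from this mixture and applies it to the first $mH$ inputs.

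The listed policies need complete inputs, whereas the agent observes only some components. To supply the rest, split the remaining $mH$ inputs into $m$ \emph{spare} sequences of length $H$. The returned policy $\widehat\pi$ picks a listed policy and a spare sequence, independently and uniformly. After step $t$ it forms an input $\widetilde x^t$, taking the components in $J(z^t,t)$ from its observation and the others from entry $t$ of the spare sequence. It runs the chosen policy on $\widetilde x^0,\widetilde x^1,\dots$.

Fix the list, and average over the spare sequence. Because $P$ is a product distribution, $\widetilde x^t$ has distribution $P$ given $\widetilde x^{<t}$. It also produces the same next state and reward as the true input. So the value obtained with one spare sequence is a random variable in $[0,1]$ whose mean is $V^\Pi-\Delta$. Now $V^{\widehat\pi}$ is the average of $m$ independent such variables. By Hoeffding's inequality, $V^{\widehat\pi}\ge V^\Pi-\Delta-\sqrt{L/(2m)}$ with probability at least $1-\delta/4$.

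Altogether, with probability at least $1-\delta$,
$$V^\Pi-V^{\widehat\pi}\le\big(\sqrt{50}+\sqrt{1/2}\big)\sqrt{L/m}\le8\sqrt{L/m}\le\epsilon.\qedhere$$
\end{proof}

For tabular MDPs, the bound $W\le\min\{|S||A|,|A|^H\}$ gives the upper bound in \eqref{eq:exact}. To be $\epsilon$-optimal from \emph{every} start state, as required in \cite{KSG}, apply the theorem to each start state, with the same data and with $\delta/|S|$ in place of $\delta$. This needs $O(|S||A|H\epsilon^{-2}\log(|S||A|/\delta))$ samples in total.

For a factored MDP with $k$ variables, each taking $v$ values, we have $W\le v^k|A|$. Hence $O(H\epsilon^{-2}(k\log v+\log(2|A|/\delta)))$ samples per parent configuration suffice. This is logarithmic in $v$, although learning even one component's distribution in total variation takes $\Omega(v)$ samples.

There is also an on-line consequence. The \emph{regret} over $K$ episodes is $KV^\Pi$ minus the total reward collected.

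\begin{corollary}[Regret with observed inputs]
If the agent observes every input in full, then some algorithm has expected regret at most $1+15\sqrt{K\ln(8eW)}$ for every $K$ and every $P\in\cP$.
\end{corollary}
\begin{proof}
The Bayes-adaptive rule does not depend on $\delta$. Integrating the tail bounds of Lemmas \ref{lem:earn} and \ref{lem:ghost} over $\delta$ gives $\E[\max(\Delta,0)^2]\le50\ln(8eW)/m$ under every prior. Repeat the minimax argument with payoff $\E\Delta$. This gives a mixture of rules with $\E\Delta\le\sqrt{50\ln(8eW)/m}$ for every $P$. After $m$ episodes the agent holds $mH$ inputs. It applies this mixture and plays a uniformly chosen listed policy in the next episode. Sum over $1\le m<K$, and add one for the first episode.
\end{proof}

\section{Certainty-Equivalence}\label{sec:cem}

\subsection{The CEM Algorithm and an Upper Bound}

Let $\widehat P$ be the empirical distribution of the $N$ inputs. CEM sets $\widehat V(\cdot,H)=0$ and computes
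$$\widehat Q(z,t)=\sum_x\widehat P(x)\big(r(z,t,x)+\widehat V(f(z,t,x),t+1)\big),\qquad\widehat V(s,t)=\max_a\widehat Q((s,a),t).$$
It returns a Markov policy $\widehat\pi$ that is greedy for $\widehat Q$. In Examples \ref{ex}(a) and \ref{ex}(c), this is planning in the maximum likelihood model. In this section, $W$ is the width of $\Pi_{\rm all}$, and again $L=\ln(8W/\delta)$.

\begin{theorem}[Upper bound for CEM]\label{thm:cemupper}
There is a universal constant $C$ such that, for every $P\in\cP$, with probability at least $1-\delta$,
$$V^\star-V^{\widehat\pi}\le C\left(\sqrt{\frac{HL}N}+\frac{H^2L\ln(2N)}N\right).$$
\end{theorem}

The proof is in Appendix~\ref{app:cem}. For $\epsilon$ below about $1/H$, up to a logarithmic factor, the first term dominates and CEM matches Theorem~\ref{thm:main}. The second term arises because one sample can change the empirical values by $H/N$, and this can happen at each of $H$ steps.

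\subsection{A Lower Bound for CEM}

The second term reflects an actual failure of CEM.

\begin{theorem}[CEM is not minimax-optimal]\label{thm:cemlower}
For every even $H\ge4$ and $\epsilon\in(0,\frac18]$, there is an MDP with exogenous inputs, two actions, and $W\le2H$, with the following property. For every $N<H^2/(32\epsilon)$, CEM has $V^\star-V^{\widehat\pi}>\epsilon$ with probability one.
\end{theorem}
\begin{proof}
Put $h=H/2$, $\kappa=2\epsilon/h$ and $U=\lceil h^3/\epsilon\rceil$. Let $P$ be uniform on $\cX=\{1,\dots,U\}$. The state holds a \emph{ticket} $y\in\cX\cup\{\bot\}$ and is either open or closed. There is also a terminal state with no reward. The start state is open, with ticket $\bot$.
\begin{itemize}
\item For $t<h$, an open state has two actions. \emph{Draw} replaces the ticket by the current input and pays $0$. \emph{Close} keeps the ticket, closes the state, and pays $\kappa$. A closed state is unchanged by either action, and pays $\kappa$.
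\item For $t\ge h$, actions have no effect. If the input equals the ticket, the agent receives $\frac12$ and moves to the terminal state. Otherwise nothing changes and the reward is $0$.
\end{itemize}
The total reward lies in $[0,2\epsilon+\frac12]$. Closing at once shows that $V^\star\ge2\epsilon$. Given the inputs, at most one open state, $h$ closed states and the terminal state are reachable at any step. So $W\le2(h+2)\le2H$.

Call a ticket \emph{seen} if it occurs in the data. Under $\widehat P$, an unseen ticket is worth nothing in the second half of the episode. A seen ticket is worth at least
$$\tfrac12\big(1-(1-1/N)^h\big)\ge\tfrac14\min\{1,h/N\}>\kappa,$$
because $N<h^2/(8\epsilon)$ and $\kappa\le\frac18$. Under $\widehat P$, every draw produces a seen ticket. So, with an unseen ticket, drawing once and then keeping the result is strictly better than closing. Therefore $\widehat\pi$ draws whenever $t<h$, the state is open, and the ticket is unseen.

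Under $P$, all of the first $h$ inputs are unseen with probability at least $1-hN/U\ge\frac78$. In that case $\widehat\pi$ earns nothing in the first half. Any policy earns at most $h/(2U)\le\epsilon/8$ in expectation in the second half. Hence $V^{\widehat\pi}\le\frac18\cdot2\epsilon+\frac\epsilon8<\epsilon$.
\end{proof}

For constant $\epsilon$ and $\delta$, CEM thus needs $\Omega(H^2)$ inputs on this MDP, while Theorem~\ref{thm:main} needs $O(H\log H)$. The policy of CEM expects the next input to come from its data. It pays for this belief at every step and never revises it. The policies of Section~\ref{sec:upper} add each new input to their data.

\section{Sample-Complexity Lower Bound}\label{sec:lower}

No algorithm can improve on Theorem~\ref{thm:main} by more than a constant factor, even if it returns a randomised, history-dependent policy.

\begin{theorem}\label{thm:lower}
Let $|S|,|A|\ge2$, $H\ge4$, $\epsilon\in(0,\frac1{12}]$ and $\delta\in(0,\frac18]$. Put $W_0=\min\{|S||A|,|A|^H\}$. An algorithm that uses $N$ samples per state-action pair, and is $(\epsilon,\delta)$-PAC on all stationary tabular MDPs of this size with total reward in $[0,1]$, must have
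$$N\ge\frac H{5184\,\epsilon^2}\ln\frac{W_0}\delta.$$
\end{theorem}

The proof is in Appendix~\ref{app:lower}. These MDPs have width at most $W_0$, so the dependence of Theorem~\ref{thm:main} on $H$, $W$, $\epsilon$ and $\delta$ is optimal. Together the two theorems prove \eqref{eq:exact} over this range of parameters. Theorem~\ref{thm:lower} does not cover algorithms that choose adaptively which pairs to sample.

\section{Conclusion}

When the same distribution drives every time step, the number of trajectory trees needed for PAC RL is $\Theta(\epsilon^{-2}\log(W/\delta))$ in the worst case over problems of width $W$. The number of policies plays no role. Certainty-equivalence attains this rate at high accuracy, but can lose almost a factor of $H$ at moderate accuracy.

Three questions remain. (1) Can an efficient algorithm, or a Markov policy, attain the bound of Theorem~\ref{thm:main} with no extra logarithms? (2) Does CEM become optimal if it adds each observed input to its data and plans again? (3) Can our argument give equally sharp regret bounds when the agent must explore, and sees only the components that it uses?

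\appendix

\section{Proof of Theorem~\ref{thm:cemupper}}\label{app:cem}

Here $P$ is fixed, $\|\cdot\|_p$ is the $L^p$ norm over the data $X_1,\dots,X_N$, and $\lesssim$ hides universal constants. We use the following case of \cite[Theorem~4]{BKZ}, with the centring used in \cite{KZ}. Write $X_{-i}$ for all the data except $X_i$.

\begin{lemma}[Bousquet, Klochkov and Zhivotovskiy]\label{lem:bkz}
Let $g_1,\dots,g_N$ be functions of independent variables $X_1,\dots,X_N$, with $\E[g_i\mid X_i]=\E[g_i\mid X_{-i}]=0$. Suppose that changing any one $X_j$, $j\ne i$, changes $g_i$ by at most $\beta$. Then $\|\sum_ig_i\|_p\le12\sqrt2\,pN\beta\lceil\log_2N\rceil$ for all $p\ge2$.
\end{lemma}

Let $\lambda=\sqrt{HL/N}$, $\beta=H/N$ and $p=L\ge2$. We may assume $\lambda\le\frac12$. Suppose that $(z,t)$ can be reached using inputs from the support of $P$, with past reward $\rho$. On this support define
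$$\widehat G(x)=\rho+r(z,t,x)+\widehat V(f(z,t,x),t+1).$$
As in Proposition~\ref{prop:range}, $\widehat G$ takes values in $[0,1]$. Let $\sigma^2$ be its variance under $P$, and let
$$\zeta(z,t)=\max\big\{0,\ |(P-\widehat P)\widehat G|-\lambda\sigma^2\big\}.$$
This does not depend on $\rho$.

\begin{lemma}\label{lem:zeta}
$\|\zeta(z,t)\|_p\lesssim p/(\lambda N)+\beta p\ln(2N)$.
\end{lemma}
\begin{proof}
Replacing one data point changes the $\widehat P$-average of a fixed $[0,1]$-valued function by at most $1/N$. By backward induction, it changes $\widehat V(s,t)$ by at most $(H-t)/N$ at every reachable $(s,t)$. So it changes each $\widehat G(x)$ by at most $\beta$. Let $\bar G(x)=\E\widehat G(x)$, and let $\bar\sigma^2$ be the variance of $\bar G$ under $P$. We treat $\bar G$ and $\widehat G-\bar G$ separately.

Let $u\ge0$ be the smallest number such that $|(P-\widehat P)\bar G|\le\bar\sigma\sqrt{2u/N}+u/N$. Bernstein's inequality gives $\Pr\{u>v\}\le2e^{-v}$, so $\|u\|_p\lesssim p$. Let $\omega^2=P(\widehat G-\bar G)^2$. McDiarmid's inequality for each $x$, followed by Minkowski's inequality, gives $\|\omega^2\|_p\lesssim\beta^2Np$. Since $\bar\sigma\le\sigma+\omega$,
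$$|(P-\widehat P)\bar G|-\lambda\sigma^2\le\frac u{2\lambda N}+\frac uN+\omega\sqrt{2u/N}.$$
By the Cauchy--Schwarz inequality, the right side has $L^p$ norm $\lesssim p/(\lambda N)+\beta p$.

Next, let $G_i(x)=\E[\widehat G(x)\mid X_{-i}]$, so that $|G_i-\widehat G|\le\beta$. Define
$$g_i=(G_i-\bar G)(X_i)-P(G_i-\bar G).$$
The function $G_i$ is independent of $X_i$ and has mean $\bar G$. Hence both conditional means in Lemma~\ref{lem:bkz} vanish, and that lemma applies with $2\beta$ in place of $\beta$. Moreover, $(\widehat P-P)(\widehat G-\bar G)$ is within $2\beta$ of $\frac1N\sum_ig_i$. So its $L^p$ norm is $\lesssim\beta p\ln(2N)$. Adding the two bounds proves the lemma.
\end{proof}

Let $Y$ be an independent ghost tree, and define
$$\Gamma=\sum_{t\in[H]}\E\Big[\max_{z\in Z_t(Y^{<t})}\zeta(z,t)\,\Big|\,X_1,\dots,X_N\Big].$$
Fix the data, and run any informed policy on $Y$. Let $U^t=\rho^t+\widehat V(s^t,t)$ and $\widetilde U^t=\rho^t+\widehat Q(z^t,t)\le U^t$. For the function $\widehat G$ at $(z^t,t)$ with $\rho=\rho^t$, we have $U^{t+1}=\widehat G(Y^t)$ and $\widetilde U^t=\widehat P\widehat G$. With $\phi(u)=u-\lambda u^2$ as before,
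$$\E[\phi(U^{t+1})-\phi(\widetilde U^t)\mid Y^{<t}]=\phi'(\widetilde U^t)\,(P-\widehat P)\widehat G-\lambda P(\widehat G-\widehat P\widehat G)^2\le\zeta(z^t,t).$$
Telescoping along an optimal policy gives $V^\star-\widehat V(s^0,0)\le\lambda+\Gamma$.

The same one-step bound holds with $1-U^{t+1}$ and $1-\widetilde U^t$ in place of $U^{t+1}$ and $\widetilde U^t$. Along $\widehat\pi$ we have $\widetilde U^t=U^t$, so telescoping gives $\widehat V(s^0,0)-V^{\widehat\pi}\le\lambda+\Gamma$. Hence $V^\star-V^{\widehat\pi}\le2\lambda+2\Gamma$.

Finally, the sets $Z_t(Y^{<t})$ are independent of the data and have at most $W$ elements. Minkowski's inequality and Lemma~\ref{lem:zeta} therefore give
$$\|\Gamma\|_p\lesssim HW^{1/p}\left(\frac p{\lambda N}+\beta p\ln(2N)\right).$$
Here $W^{1/p}\le e$. By Markov's inequality, $\Gamma\le e\|\Gamma\|_p$ with probability at least $1-e^{-p}\ge1-\delta$. Substituting $\lambda$, $\beta$ and $p$ proves the theorem. \qed

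\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Family of MDPs}

We combine the leaking self-loops of \cite{Azar,KSG} with a tree, as in \cite{DMKV}. Let $\ell$ be the largest integer in $[0,H/2]$ with $2|A|^\ell\le|S|$. The start state is the root of a deterministic $|A|$-ary tree of depth $\ell$, which uses at most $2|A|^\ell-1$ states. All other states are terminal and pay nothing.

Call the $K=|A|^{\ell+1}$ pairs of a leaf and an action \emph{arms}. If $\ell=\lfloor H/2\rfloor$, then $|A|^H\le K^2$. Otherwise $|S|<2K$, so $|S||A|\le K^3$. In both cases $W_0\le K^3$.

Put $h=H-\ell\ge H/2$, $\alpha=12\epsilon\le1$, $p=1/(2h)$, and $p'=(1+\alpha)p\le1/h$. In the MDP $M_j$, arm $j$ succeeds with probability $p'$ and every other arm with probability $p$. A success pays $1$ and leads to a terminal state. A failure pays $0$ and stays at the leaf. The total reward is $0$ or $1$.

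\subsection{Identifying the Best Arm}

Until the first success, the agent's observations are determined by its actions. So any policy amounts to a random sequence of $h$ arms, followed until the first success. If arm $j$ occurs $k$ times in the sequence, its loss in $M_j$ relative to the optimum is
$$(1-p')^k\big((1-p)^{h-k}-(1-p')^{h-k}\big)\ge(h-k)(p'-p)(1-p')^{h-1}\ge\Big(1-\frac kh\Big)\frac\alpha{2e}.$$
An $\epsilon$-optimal policy therefore has $\E[1-k/h]\le e/6<\frac12$. At most one arm can have an expected share above one half. Hence a PAC algorithm identifies $j$ with probability at least $1-\delta$.

For $i\ne j$, the KL divergence between the distributions of one input under $M_i$ and $M_j$ is
$$(p'-p)\ln\frac{p'(1-p)}{p(1-p')}\le\frac{(p'-p)^2}{p(1-p')}\le\frac{\alpha^2}h.$$
So the data distributions have pairwise divergence at most $I=N\alpha^2/h$. Fano's inequality and the Bretagnolle--Huber inequality \cite[Chapter~2]{Tsybakov} give, respectively,
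$$I\ge(1-\delta)\ln K-\ln2,\qquad I\ge\ln\frac1{4\delta}.$$
Add the first to three times the second. Since $\delta\le\frac18$,
$$4I\ge\tfrac78\ln K+3\ln\tfrac1\delta-7\ln2\ge\tfrac23\ln\tfrac K\delta\ge\tfrac29\ln\tfrac{W_0}\delta.$$
Thus $N\ge h\ln(W_0/\delta)/(18\alpha^2)\ge H\ln(W_0/\delta)/(5184\,\epsilon^2)$. \qed

\end{document}
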